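\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dfn}{\textbf}
\newcommand{\PRhc}{\ensuremath{\mathsf{PR_{hc}}}}
\newcommand{\PRhcl}{\ensuremath{\mathsf{PR}_{\mathsf{hc}}^{\ell}}}
\newcommand{\PRin}{\ensuremath{\mathsf{PR_{in}}}}
\newcommand{\Tower}{\ensuremath{\mathsf{TOWER}}}
\newcommand{\coNEXP}{\ensuremath{\mathsf{coNEXPTIME}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
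\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\Ini}{\mathit{Ini}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\Dem}{\mathit{Dem}}
\newcommand{\after}[1]{\langle#1\rangle}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tow}{tow}

\title{The price of characterizing perfect recall\\
with next-step temporal operators\\
in Epistemic Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Witzel characterized perfect recall in next-step Epistemic Temporal Logic (ETL) by replacing the global condition of history consistency with a local one. The two agree in S5. We show that without S5 the replacement has a non-elementary cost, and that weakening the defining formula does not avoid it. Our setting has one agent, arbitrary accessibility relations, finite protocols and at least two events. There the logic of history consistency is in \coNEXP, while that of the local condition is \Tower-complete. More generally, take any formula that is valid under the local condition and that, on forests, keeps the agent from reconsidering an initial state he has ruled out. Then the logic of the frames it defines is \Tower-hard. It follows that no class of trees or forests between the local and the global condition has a logic that is both finitely axiomatizable and decidable in elementary time. For two agents we obtain \Tower-hardness already in S5, without common knowledge.
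\end{abstract}

\section{Introduction}

An agent with perfect recall never reconsiders a course of events that he has ruled out. If he has no clock, this is a global property of a model. Whatever he considers possible now must extend something he considered possible a moment ago, but it may do so by any number of events. Accordingly, the axiomatizations of perfect recall in interpreted systems use the ``until'' operator~\cite{vdM,HMV}.

Witzel~\cite{W} showed that the property can be defined in Epistemic Temporal Logic (ETL) with next-step operators alone. He calls the global property \emph{history consistency} (\PRhc), introduces a local version (\PRhcl), and gives a formula defining the latter. The two conditions are equivalent in S5. On general frames the local one is strictly stronger, which leaves room for improvement. There are infinitely many next-step definable conditions between the two, and all of them amount to perfect recall in S5. One may hope that some such condition behaves as well as \PRhc, or that a cleverer formula captures \PRhc\ itself.

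We prove a lower bound that rules out both possibilities. For one agent on finite frames, with at least two events and no assumptions on the accessibility relation, we show the following.
\begin{itemize}
\item Under \PRhc, satisfiable formulas have models of exponential size (Proposition~\ref{prop:small}). Under \PRhcl, the smallest model can be as large as a tower of exponentials, and validity is \Tower-complete (Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}).
\item The lower bound holds for \emph{every} condition that follows from \PRhcl, is defined by next-step formulas of bounded depth, and makes the agent remember which trees of a forest he has excluded (Theorem~\ref{thm:main}).
\item If a class of trees or forests between \PRhcl\ and \PRhc\ has a finitely axiomatizable logic, then that logic is \Tower-hard. In particular, the logic of \PRhc\ is not finitely axiomatizable (Corollaries~\ref{cor:tradeoff} and~\ref{cor:hc}).
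\end{itemize}
The cost is specific to modal definitions: there is a first-order condition between \PRhcl\ and \PRhc\ that has the same logic as \PRhc. Our construction also shows that the next-step logic of two S5 agents with perfect recall is \Tower-hard (Theorem~\ref{thm:s5}).

\medskip

The closest earlier result is due to Halpern and Vardi~\cite{HV} (see also \cite[Table~1]{HMV}). They proved a non-elementary lower bound for two S5 agents with perfect recall, in a language with long-range temporal operators. Spaan~\cite{Spaan} showed that a number of their lower bounds survive with ``sometimes'' as the only temporal operator. Without long-range operators, G\"oller, Jung and Lohrey~\cite{GJL} proved non-elementary bounds for product logics such as $\mathbf K\times\mathbf K$. In epistemic terms, product frames impose synchronicity and no learning in addition to perfect recall.

From~\cite{HV} we take the ideas of checking nested counters, in the style of Stockmeyer~\cite{Stock}, along epistemically related runs, and of keeping such runs in step by a propositional clock. The new difficulty is that the frame condition is not given to us. We know only the depth of its defining formulas and one weak consequence. We show that a model which cheats in our encoding can be rearranged, unnoticed by any formula of that depth, into a frame where the agent forgets having excluded a tree.

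\medskip

Section~\ref{sec:etl} fixes the framework. Section~\ref{sec:pr} compares the notions of recall and gives the upper bound for \PRhc. We prove the main result in Section~\ref{sec:cost}, turn to S5 in Section~\ref{sec:s5}, and discuss what remains open in Section~\ref{sec:concl}.

\section{Epistemic-temporal logic (ETL)}
\label{sec:etl}

We follow~\cite{W}, except that we allow countably many atoms. Until Section~\ref{sec:s5} there is one agent. Fix a finite set $E$ of at least two \dfn{events}.

A \dfn{frame} $\F$ consists of a finite set of \dfn{histories}, a temporal relation $\leadsto_e$ for each $e\in E$, and an arbitrary binary \dfn{accessibility relation}~$\sim$. The temporal relations form a \dfn{forest}: there are no cycles, each history has at most one incoming edge, and each $h$ has at most one $\leadsto_e$-successor, written $he$. A frame with just one root is a \dfn{tree}. We write $\leadsto$ for the union of the $\leadsto_e$ and $\preceq$ for its reflexive and transitive closure. If $h\preceq h'$, then $h$ is a \dfn{prefix} of $h'$ and $h'$ is an \dfn{extension} of~$h$. We say that $h$ \dfn{sees} $h'$ if $h\sim h'$, and put $[h]=\{h'\mid h\sim h'\}$.

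A \dfn{walk} is a sequence of forward steps, each either \dfn{temporal} ($\leadsto$) or \dfn{epistemic}~($\sim$). A \dfn{path} is a walk with only temporal steps. By $B_r(h)$ we denote the set of histories reachable from $h$ by a walk of at most $r$ steps.

\dfn{Formulas} are built from atoms using $\neg$, $\wedge$, $K$ and $\after e$ for $e\in E$. A \dfn{model} is a frame with a valuation of the atoms. The formula $K\varphi$ holds at $h$ if $\varphi$ holds throughout $[h]$, and $\after e\varphi$ holds at $h$ if $he$ exists and satisfies~$\varphi$. The duals are $L$ and $[e]$. We abbreviate $\bigvee_e\after e\varphi$ by $\Diamond\varphi$, with dual~$\Box$. The \dfn{depth} of a formula is the maximal nesting of modalities of either kind.

A formula is \dfn{valid} on a frame if it holds at all histories under all valuations. A set $\Gamma$ of formulas \dfn{defines} the class of all frames, forests included, on which it is valid. The \dfn{logic} $\Log(\cC)$ of a class $\cC$ is the set of formulas valid on all its members. It is \dfn{axiomatized} by $\Gamma$ if it is the least normal modal logic containing~$\Gamma$.

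A \dfn{bounded morphism} is a map $\pi$ between frames that, for each relation, sends the successors of any $g$ onto the successors of~$\pi(g)$. A \dfn{generated subframe} is a subframe closed under steps of both kinds. Both constructions preserve the truth of formulas~\cite{BdRV}. We use the following consequence.

\begin{fact}\label{fact:cover}
Let $\pi\colon\cG\to\F$ be a bounded morphism that is injective on $B_r(g)$ for every $g$. Then every formula of depth at most $r$ that is valid on $\F$ is valid on~$\cG$.
\end{fact}
\begin{proof}
Given $g$ and a valuation $V$ on $\cG$, put $V'(p)=\pi(V(p)\cap B_r(g))$. The formula holds at $\pi(g)$ under $V'$, hence at $g$ under the preimage of~$V'$. By injectivity, that preimage agrees with $V$ on $B_r(g)$. The truth of the formula at $g$ depends on no other part of the valuation.
\end{proof}

Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. The class \Tower\ consists of the problems decidable in space $\tow(p(n))$ for some elementary function~$p$, and hardness refers to elementary many-one reductions. The class is closed under complement, and no \Tower-hard problem is decidable in elementary time~\cite[Section~3.1]{Schmitz}.

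\section{Perfect recall}
\label{sec:pr}

\subsection{Basic definitions}

We use three notions of decreasing strength. The first two are from~\cite{W}. The third asks only that the agent remember which initial states he has excluded.

\begin{definition}\label{dfn:pr}
A frame has the following properties if the respective condition holds whenever $he\sim y$.
\begin{itemize}
\item \dfn{Local history consistency} (\PRhcl): (i)~$h$ sees $y$, or (ii)~$h$ sees the predecessor of $y$, or (iii)~$he$ sees the predecessor of~$y$.
\item \dfn{History consistency} (\PRhc): $h$ sees some prefix of~$y$.
\item \dfn{Recall of initial states} (\PRin): $h$ sees some history in the tree of~$y$.
\end{itemize}
\end{definition}

Witzel proved that \PRhcl\ and \PRhc\ coincide on S5 frames, where they express the usual notion of perfect recall \cite[Proposition~4.3]{W}. He also proved that \PRhcl\ is defined by the formulas
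\begin{equation}\label{eq:star}\tag{$\star$}
\after e Lp\to Lp\vee L\Diamond p\vee\after e L\Diamond p
\end{equation}
for $e\in E$ \cite[Theorem~4.4]{W}.\footnote{That theorem also contains a completeness statement. It is derived from Sahlqvist's theorem, which concerns arbitrary Kripke frames rather than finite forests, and we do not use it.} Iterating clause~(iii) gives the following, which for S5 is \cite[Lemma~2.2(c)]{HMV}.

\begin{observation}\label{obs:path}
If a frame has \PRhcl\ and $he\sim y$, then there is a path $y_0\leadsto\dots\leadsto y_k=y$, with $k\ge0$, such that $y_0\in[h]$ and $y_1,\dots,y_k\in[he]$.
\end{observation}

So \PRhcl\ implies \PRhc, which in turn implies \PRin. For the logics of the first two notions, it does not matter whether we use trees or forests.

\begin{observation}\label{obs:tree}
A frame with \PRhcl\ (respectively \PRhc) is a generated subframe of a tree with the same property and at most twice the size.
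\end{observation}
\begin{proof}
Let $\rho_1,\dots,\rho_k$ be the roots and let $e\ne f$ be events. Add a path $g_1\leadsto_e\dots\leadsto_e g_k$, put $g_i\leadsto_f\rho_i$, and let each $g_i$ see everything. Clause~(i) holds for all new edges.
\end{proof}

The formula \eqref{eq:star} can be weakened indefinitely without giving up \PRhc.

\begin{example}\label{ex:gaps}
For $k\ge1$, say that a frame has $\mathsf{PR}^k$ if each $y\in[he]$ lies in $[h]$ or extends a member of $[h]\cup[he]$ by between $1$ and $k$ events. Making $p$ true at a single history shows that this condition is defined by the formulas
\[
\after eLp\to Lp\vee\bigvee_{i=1}^k\bigl(L\Diamond^ip\vee\after eL\Diamond^ip\bigr).
\]
Here $\mathsf{PR}^1$ is \PRhcl. Each $\mathsf{PR}^k$ implies \PRhc, by induction on the length of~$y$, so all these conditions agree in S5. Since frames are finite, every frame with \PRhc\ has some $\mathsf{PR}^k$. The hierarchy is strict: the two paths $h\leadsto he$ and $y_0\leadsto\dots\leadsto y_{k+1}$, with $h\sim y_0$ and $he\sim y_{k+1}$ as the only accessibilities, form a frame with $\mathsf{PR}^{k+1}$ but without $\mathsf{PR}^k$.
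\end{example}

With formulas of unbounded depth we can reach \PRhc\ itself.

\begin{observation}\label{obs:beta}
\PRhc\ is defined by the set of all formulas
\[
\beta_k:=\Bigl(K\Box^{k+1}\bot\wedge K\bigwedge_{i=0}^k\Box^ip\Bigr)\to\Box Kp\qquad(k\ge0).
\]
\end{observation}
\begin{proof}
If the antecedent holds at $h$, then $p$ holds at all extensions of members of $[h]$, and \PRhc\ gives the consequent. Conversely, given $h$, let $k$ be the size of the frame and make $p$ true at exactly those extensions. Then $\beta_k$ gives the condition of \PRhc\ at~$h$.
\end{proof}

\subsection{History consistency has small models}

Under \PRhc, the agent need not see the histories lying between $[h]$ and $[he]$. We can therefore remove most of them without affecting a given formula.

\begin{proposition}\label{prop:small}
A formula of length $n$ that is satisfiable on a frame with \PRhc\ is satisfiable on a tree with \PRhc\ of size $2^{O(n^2\log n)}$. Hence the logic of \PRhc\ is in \coNEXP.
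\end{proposition}
\begin{proof}
Let $\varphi$ have depth $d$ and hold at $h$ in a model $M$ with \PRhc.

For a chain $y_1\preceq\dots\preceq y_m$ in $M$ we define a tree $S(y_1,\dots,y_m)$, whose \emph{anchors} are the~$y_i$. Its nodes are the extensions of anchors by at most $d$ events, with the valuation of~$M$. The parent of a node $u\neq y_1$ is the longest proper prefix $v$ of $u$ that is a node. The edge carries the first event on the way from $v$ to~$u$.

No two children of $v$ get the same event~$e$. Indeed, two such children are incomparable under $\preceq$, so neither is $ve$. Their predecessors in $M$ are then not nodes, so both children are anchors. But anchors are comparable.

The tree has at most $m(|E|+1)^d$ nodes, and at most $m(d+1)$ on any branch. It inherits the order $\preceq$ from~$M$. A node extending an anchor by fewer than $d$ events has the same temporal successors as in~$M$.

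We build a new model in stages $0,\dots,d$, starting with $S(h)$ at stage~$0$. Consider each node $x$ of a tree of stage $j<d$, and each subformula $K\psi$ of $\varphi$ that fails at $x$ in~$M$. Let $x_1,\dots,x_m=x$ be the branch leading to $x$ in that tree. Choose $y_m\in[x]$ refuting $\psi$ in~$M$. Repeated use of \PRhc\ gives $y_1\preceq\dots\preceq y_m$ with $x_i\sim y_i$ in~$M$. Add a fresh copy of $S(y_1,\dots,y_m)$ at stage $j+1$, and let each $x_i$ see the copy of~$y_i$. There are no other accessibilities. The resulting forest has \PRhc, since the parent $x_{i-1}$ of $x_i$ sees the prefix $y_{i-1}$ of~$y_i$.

We claim that a node of stage $j$ extending an anchor by $i$ events agrees with its original on all subformulas of depth at most $\min(d-i,d-j)$. This follows by induction on the subformula. For $\after e\psi$ we have $i<d$, so the temporal successors are as in~$M$. For $K\psi$ we have $j<d$. The node then sees only anchors of stage $j+1$ whose originals it sees in~$M$, and one of these refutes $\psi$ if $K\psi$ fails in~$M$. In particular, $\varphi$ holds at the copy of $h$ at stage~$0$.

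Chains used at stage $j$ have length at most $(d+1)^j$. So each tree has at most $s=((d+1)(|E|+1))^d$ nodes and gives rise to at most $ns$ trees of the next stage. The total size is at most $(d+1)s(ns)^d=2^{O(n^2\log n)}$, and Observation~\ref{obs:tree} turns the forest into a tree. Satisfiability can be decided by guessing and checking such a tree.
\end{proof}

\section{The cost of defining perfect recall in ETL}
\label{sec:cost}

The conditions of Example~\ref{ex:gaps} approach \PRhc, so one might expect some of them to share its small models. Our main result says that they do not, and neither does any other approximation of bounded depth.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a set of formulas of bounded depth such that every forest validating $\Gamma$ has \PRin. Let $\cC$ be a class of frames that validate $\Gamma$, containing all trees with \PRhcl. Then $\Log(\cC)$ is \Tower-hard. Moreover, there are formulas of length polynomial in $n$ that are satisfiable in $\cC$, but only on frames with more than $\tow(n)$ histories.
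\end{theorem}

We first set up a \Tower-hard problem about automata and describe its solutions by a formula. We then show that every model of this formula whose frame validates $\Gamma$ contains a solution. Only this last step involves~$\Gamma$.

\subsection{Layered automata}

A layered automaton is a stack of finite automata, each of which can ask the one below to check its past. The device repackages the nested counters of~\cite{Stock,HV}. A related model, automata guarded by other automata, is studied in~\cite{KPST}.

\begin{definition}
A \dfn{layered automaton} of height $n$ has disjoint finite sets $Q_1,\dots,Q_n$ of states, called \dfn{levels}, and a \dfn{transition} relation $\Rightarrow$ within each level. It has a \dfn{compatibility} relation ${\rhd}\subseteq\bigcup_{j\ge2}Q_j\times Q_{j-1}$, and sets $\Ini$, $\Fin$, $\Dem$ of \dfn{initial}, \dfn{final} and \dfn{demanding} states. Final states are not initial and have no outgoing transitions. No state of level $1$ is demanding.

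A \dfn{$j$-run} is a sequence $q_0\Rightarrow\dots\Rightarrow q_T$ in $Q_j$ from an initial to a final state with the following property: for each $t$ with $q_t\in\Dem$, there is a $(j-1)$-run $p_0,\dots,p_t$ such that $q_s\rhd p_s$ for all $s\le t$. A \dfn{run} is an $n$-run.

An \dfn{$N$-timer} is a layered automaton with designated \dfn{start} states in $Q_n$ such that every run $q_0,\dots,q_T$ has a start state at exactly one position, namely $T-N$, and such a run exists for each $T\ge N$.
\end{definition}

A timer lets the next level compare positions that are $N$ apart, and thus check tilings of width~$N$. A \dfn{tile system} $\tau$ is a finite set of square tiles with colored sides, together with a border color for each of the four directions. An \dfn{$N$-tiling} fills a rectangle of $N$ columns and at least one row so that adjacent sides match and all outer sides have the respective border color.

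A \dfn{cell} is a tile with some of the flags \emph{left}, \emph{bottom} and \emph{top}, where a flag is allowed only if that side has its border color. The \dfn{code} of a tiling lists its rows from bottom to top, each from left to right. The three flags mark exactly the left column, the bottom row and the top row.

\begin{lemma}\label{lem:tiling}
From an $N$-timer $\cA$ of height $n$, with $N\ge1$, and a tile system $\tau$, one can construct a layered automaton $\cA[\tau]$ of height $n+1$ whose runs are exactly the sequences
\[
\st{wait}^s\ w\ \st{stop}\qquad\text{with $s\ge0$ and $w$ the code of an $N$-tiling.}
\]
The new level has $O(|\tau|)$ states, level $n$ grows by a factor $O(|\tau|)$, and the other levels are unchanged.
\end{lemma}
\begin{proof}
The new level $\Sigma$ consists of $\st{wait}$, $\st{stop}$ and the cells. Its \emph{start cells} are those flagged both left and bottom. The initial states are $\st{wait}$ and the start cells, and the final state is $\st{stop}$. The transitions lead
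\begin{itemize}
\item from $\st{wait}$ to every initial state;
\item from a cell to every cell that matches it on the right, has no left flag, and has the same bottom and top flags;
\item from a cell whose right side has the border color to $\st{stop}$ if it has the top flag, and otherwise to every cell with a left flag and no bottom flag.
\end{itemize}
The demanding states are $\st{stop}$ and the cells without a bottom flag. Call $\st{stop}$ and the cells with a left flag \emph{marked}. Say that $b$ \emph{fits below} $a$ if $b$ is a cell, $b$ is marked exactly when $a$ is, and, in case $a$ is a cell, the top color of $b$ is the bottom color of~$a$.

Replace $Q_n$ by $Q_n\times\Sigma$, where $(q,b)$ behaves like $q$ and transitions keep $b$ fixed. Put $a\rhd(q,b)$ if the following both hold: if $q$ is a start state then $a=b$, and if $q$ is final then $b$ fits below~$a$. Since $\cA$ is an $N$-timer, a demand at position $t$ of a sequence $a_0,\dots,a_T$ is met exactly when $t\ge N$ and $a_{t-N}$ fits below~$a_t$. Hence all the displayed sequences are runs.

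Conversely, the transitions force a run to consist of $s$ copies of $\st{wait}$, one or more rows, and $\st{stop}$. Each row begins with its only marked cell, matches horizontally, and has the border colors at both ends. Exactly the first row has bottom flags, and exactly the last has top flags.

The first marked position is~$s$. Any later marked position $t$ is demanding, so $t-N$ is marked too. Hence the second marked position is $s+N$, and all marked positions have the form $s+iN$. All positions from $s+N$ on are demanding, so by induction every position of that form is marked. Thus all rows have length $N$, and the demands say that they match vertically.
\end{proof}

\begin{lemma}\label{lem:hard}
For each $n\ge1$ there is an $N$-timer $\cT_n$ with $O(n)$ states and $N\ge\tow(n)$. It is \Tower-hard to decide whether a layered automaton has a run.
\end{lemma}
\begin{proof}
Let $\cT_1$ be the $2$-timer of height $1$ with the runs $\st{wait}^s\ \st{start}\ \st{tick}\ \st{stop}$. Let $\kappa$ have one tile for each pair of bits $b,c$, with bottom color $b$, left color~$c$, top color $b\oplus c$ and right color $b\wedge c$. Its border colors are $0$ at the bottom and right, and $1$ at the top and left. Each row increments a binary number without overflow, so $\kappa$ has exactly one $N$-tiling, with $2^N-1$ rows.

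If $\cT_n$ is an $N$-timer, then $\cT_{n+1}:=\cT_n[\kappa]$, with the start cells as start states, is therefore an $N(2^N-1)$-timer. We have $N(2^N-1)\ge2^N$ for $N\ge2$, and all levels have bounded size.

For hardness we use the standard encoding of computations by tilings~\cite{vEB}. Given a Turing machine and an input $u$, it yields in polynomial time a tile system $\tau$ with two properties. If $u$ is not accepted, then $\tau$ has no $N$-tiling for any~$N$. If $u$ is accepted in space $S$, then $\tau$ has an $N$-tiling for every $N\ge S+|u|+2$. For a machine working in space $\tow(p(|u|))$ with $p$ elementary, take $n=p(|u|)+|u|+2$. Then $\cT_n[\tau]$ is computable in elementary time, and it has a run exactly when $u$ is accepted.
\end{proof}

\subsection{Describing runs in ETL}

Fix a layered automaton $\cA$ of height $n$, a number $r\ge1$, and an event~$e$. Add a level $n+1$ with two states $\st{before}\Rightarrow\st{after}$, both compatible with all of~$Q_n$. The first is initial, and the second is final and demanding. This level is only used in the formula, and ``run'' still means $n$-run.

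As atoms we take the states, \dfn{clock values} $c_0,\dots,c_r$ with indices modulo $r+1$, and an atom $\iota$ marking the beginning of a run. A set of states stands for its disjunction, which is $\bot$ if the set is empty. Let $\chi$ be the conjunction of the following, for all states $q$ and all~$i$:
\begin{enumerate}[({A}1)]
\item exactly one state and exactly one clock value hold;
\item $q\to[e]\{q'\mid q\Rightarrow q'\}$, \ $c_i\to[e]c_{i+1}$, \ and $[f]\bot$ for all events $f\neq e$;
\item $q\to K\{q'\mid q\rhd q'\}$;
\item $q\wedge c_i\to Kc_i$, if $q$ has level at most $n$;
\item $q\to L\,\Fin$, if $q$ is demanding;
\item $\iota\to(\Ini\wedge K\iota)$.
\end{enumerate}
We put
\[
\varphi_{\cA,r}:=\st{before}\wedge\iota\wedge\after e\top\wedge\bigwedge_\sigma \sigma\chi,
\]
where $\sigma$ ranges over all strings of at most $n$ operators $K$ and at most $2r+1$ operators $[e]$, in any order. For fixed $r$, this formula has length polynomial in the size of~$\cA$.

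Figure~\ref{fig:model} shows the intended model. After a single event, the agent considers it possible that any positive number of steps of a run has taken place. This brings the whole run within reach of the formula.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.2cm,>=stealth]
\node (h) at (0,2) {$h$};
\node (he) at (1,2) {$he$};
\draw[->] (h) -- (he);
\foreach \k in {0,...,4} {\node (x\k) at (\k,1) {$x_{\k}$};}
\foreach \k in {0,...,3} {\node (y\k) at (\k,0) {$y_{\k}$};}
\foreach \k/\m in {0/1,1/2,2/3,3/4} {\draw[->] (x\k) -- (x\m);}
\foreach \k/\m in {0/1,1/2,2/3} {\draw[->] (y\k) -- (y\m);}
\draw[->,gray,thick] (h) -- (x0);
\foreach \k in {1,...,4} {\draw[->,gray,thick] (he) -- (x\k);}
\foreach \k in {0,...,3} {\draw[->,gray,thick] (x\k) -- (y\k);}
\node[anchor=east] at (-0.5,2) {\small level $n+1$};
\node[anchor=east] at (-0.5,1) {\small level $n$};
\node[anchor=east] at (-0.5,0) {\small level $n-1$};
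\end{tikzpicture}
\caption{Part of the intended model, with accessibilities in gray. The bottom path meets a demand at $x_3$.}
\label{fig:model}
\end{figure}

\begin{lemma}\label{lem:yes}
If $\cA$ has a run, then $\varphi_{\cA,r}$ is satisfiable on a tree with \PRhcl.
\end{lemma}
\begin{proof}
Take a path $h\leadsto_e he$ labeled $\st{before},\st{after}$, and a separate path $x_0\leadsto_e\dots\leadsto_e x_T$ labeled with a run. Note that $T\ge1$. Put $[h]=\{x_0\}$ and $[he]=\{x_1,\dots,x_T\}$. Whenever a path $z_0,z_1,\dots$ of level $j\le n$ has a demanding state at $z_t$, add a fresh path $y_0\leadsto_e\dots\leadsto_e y_t$ labeled with a $(j-1)$-run meeting the demand, and put $z_s\sim y_s$ for $s\le t$. This process ends at level~$1$. On each path, give position $s$ the clock value $c_s$, and let $\iota$ hold at position $0$ only.

Then $\chi$ holds everywhere, so $\varphi_{\cA,r}$ holds at~$h$. The accessibilities $he\sim x_s$ with $s\ge2$ satisfy clause~(iii) of \PRhcl. All other accessibilities from non-roots satisfy clause~(ii). Now apply Observation~\ref{obs:tree}.
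\end{proof}

\subsection{Extracting runs from models}

Throughout this subsection, $\Gamma$ is a set of formulas of depth at most $r$ such that every forest validating $\Gamma$ has \PRin. We fix a model whose frame $\F$ validates~$\Gamma$, and a history $h$ satisfying $\varphi_{\cA,r}$.

Along any walk from $h$ with at most $2r+1$ temporal steps, all histories satisfy~$\chi$. This follows by induction on the walk. As long as $\chi$ holds, temporal steps use the event $e$ and keep the level, epistemic steps lower the level by one, and no epistemic step leaves level~$1$. So the walk has at most $n$ epistemic steps and is covered by one of the strings~$\sigma$.

Call a history \dfn{near} if it is reachable from $h$ by a walk with at most $r+1$ temporal steps. If $x$ is near, then so is every member of $[x]$, and $\chi$ holds throughout $B_r(x)$. A \dfn{tail} is a path of near histories whose last member has a final state. By~(A2), all members of a tail have the same level, and a tail contains all temporal successors of its members. A \dfn{track} is a tail whose first member satisfies~$\iota$.

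The next lemma is the only place where we use~$\Gamma$. Suppose that one tail starts seeing another partway along. If we redirect these accessibilities to a fresh copy of the second tail, the agent comes to see a tree that he had excluded. So $\Gamma$ must notice the change. It can do so only if the original tail is still reachable by a second short walk.

\begin{lemma}\label{lem:detach}
Let $X$ and $Y$ be tails. Let $Z\subseteq X\times Y$ be a non-empty set of epistemic steps, none of which starts at the first member of~$X$. Then there are $x\in X$, $y\in Y$ and two walks from $x$ to $y$, each with at most $r$ steps and exactly one epistemic step, such that this step is in $Z$ for the first walk and not in $Z$ for the second.
\end{lemma}
\begin{proof}
As $Z$ is non-empty, $Y$ lies one level below~$X$. In particular, the tails are disjoint. Obtain $\cG$ from $\F$ by adding copies $\hat X$ and $\hat Y$ of the two paths as new trees, with
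\begin{align*}
[\hat x]&=\{\hat y\mid(x,y)\in Z\}\cup\{w\in[x]\mid(x,w)\notin Z\}&&\text{for }x\in X,\\
[\hat y]&=[y]&&\text{for }y\in Y.
\end{align*}
The accessibilities from old histories are unchanged. Let $\pi\colon\cG\to\F$ fix the old histories and send copies to their originals. Since tails are closed under temporal successors, $\pi$ is a bounded morphism.

Let $x$ be the earliest member of $X$ at which a step in $Z$ starts. Then $\hat x$ sees a history in the tree $\hat Y$, and it has a predecessor which does not. So $\cG$ lacks \PRin\ and does not validate~$\Gamma$. By Fact~\ref{fact:cover}, $\pi$ is not injective on some $B_r(g)$. That is, two walks of at most $r$ steps lead from $g$ to a copy $\hat u$ and to its original~$u$.

No step leads from an old history to a copy, so $g$ is a copy and $\pi(g)$ is near. Under $\pi$, both walks become walks from $\pi(g)$ to $u$ along which $\chi$ holds. Comparing levels shows that they have equally many epistemic steps. This number is positive, since temporal steps never lead from a copy to an old history.

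The only epistemic steps that end in a copy lead from $\hat X$ to $\hat Y$ and come from~$Z$. Hence $g\in\hat X$ and $\hat u\in\hat Y$, and the walk to $\hat u$ has exactly one epistemic step, whose image is in~$Z$. The walk to $u$ then also has exactly one. That step leads from $\hat X$ to an old history, so its image is not in~$Z$. The images of the two walks are as required.
\end{proof}

We apply the lemma twice, first to the top of Figure~\ref{fig:model} and then to its lower levels.

\begin{lemma}\label{lem:top}
There is a track of level~$n$.
\end{lemma}
\begin{proof}
The path $X$ consisting of $h$ and $he$ is a tail. By (A3) and (A5), $he$ sees some $y$ with a final state of level~$n$. Let $W$ be the set of extensions of members of $[h]\cup[he]$ by at most $r$ events. All members of $W$ are near. So the longest path $Y$ within $W$ that ends in $y$ is a tail.

Suppose that $Y$ contains no member of $[h]$. Then Lemma~\ref{lem:detach} applies to the set $Z$ of all epistemic steps from $X$ to~$Y$. Its second walk passes through some $w\in[h]\cup[he]$ outside $Y$, and reaches $Y$ from there in fewer than $r$ temporal steps. It can enter $Y$ only from the predecessor of the first member of~$Y$. That predecessor is therefore in $W$, contradicting the choice of~$Y$.

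So $Y$ contains a member of $[h]$. It satisfies $\iota$ by~(A6), and the part of $Y$ starting there is a track.
\end{proof}

\begin{lemma}\label{lem:sync}
Let $x_0,\dots,x_T$ be a track of level at most $n$, and let $x_t$ see a history $y$ with a final state. Then there is a track $y_0,\dots,y_t=y$ with $x_s\sim y_s$ for all $s\le t$.
\end{lemma}
\begin{proof}
Let $m\ge0$ be least such that there is a path $Y=(y_m,\dots,y_t)$ ending in $y$ with $x_s\sim y_s$ for $m\le s\le t$. This path is a tail. If $m=0$, it is a track by~(A6).

Suppose that $m>0$. Apply Lemma~\ref{lem:detach} to $X=(x_{m-1},\dots,x_T)$, $Y$ and $Z=\{(x_s,y_s)\mid m\le s\le t\}$. We get two walks from some $x_a$ to some~$y_s$. The first has exactly $s-a$ temporal steps. By (A2) and (A4), along both walks the clock advances at temporal steps and stands still at the epistemic step. Their numbers of temporal steps are thus congruent modulo $r+1$. Both numbers are less than $r$, so they are equal.

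The second walk therefore goes from $x_a$ to some $x_b$ with $m-1\le b\le s$, then to some $w\in[x_b]$, and from there to $y_s$ in exactly $s-b$ temporal steps. If $b\ge m$, then $w=y_b$ because predecessors are unique, and the epistemic step is in $Z$ after all. So $b=m-1$, and $x_{m-1}$ sees the predecessor $w$ of~$y_m$. This contradicts the choice of~$m$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r\ge1$ bound the depth of~$\Gamma$. If $\cA$ has a run, then $\varphi_{\cA,r}$ is satisfiable in $\cC$ by Lemma~\ref{lem:yes}.

Conversely, take a model of $\varphi_{\cA,r}$ on a frame in~$\cC$. We show by induction on $j\le n$ that the states along any track of level $j$ form a $j$-run. By (A2) and (A6), they follow transitions from an initial to a final state. For a demanding position, (A5) and Lemma~\ref{lem:sync} give a track of the required length. By~(A3) it has level $j-1$ and compatible states, and by induction it carries a $(j-1)$-run. With Lemma~\ref{lem:top}, the model thus contains a path labeled with a run of~$\cA$.

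So $\cA$ has a run exactly when $\neg\varphi_{\cA,r}\notin\Log(\cC)$, and hardness follows from Lemma~\ref{lem:hard}. For the last claim take the formulas $\varphi_{\cT_n,r}$. The timer $\cT_n$ has runs, and each of them has more than $\tow(n)$ positions.
\end{proof}

\subsection{Consequences and limits}

Theorem~\ref{thm:main} applies to \eqref{eq:star} and to all the conditions of Example~\ref{ex:gaps}. It also limits axiomatizations, and here the class may consist of trees only.

\begin{corollary}\label{cor:tradeoff}
Let $\cC$ be any class of frames with \PRhc\ that contains all trees with \PRhcl. If $\Log(\cC)$ is axiomatized by formulas of bounded depth, in particular by finitely many, then it is \Tower-hard.
\end{corollary}
\begin{proof}
Let $\Gamma$ be the set of axioms. The formulas valid on a frame form a normal modal logic, so any forest validating $\Gamma$ validates all of $\Log(\cC)$. This includes every $\beta_k$. By Observation~\ref{obs:beta}, such a forest has \PRhc\ and hence \PRin. So Theorem~\ref{thm:main} applies.
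\end{proof}

\begin{corollary}\label{cor:hc}
No set of formulas of bounded depth defines \PRhc\ on forests, or axiomatizes its logic on trees or on forests.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:small}, that logic is the same in both cases and is not \Tower-hard. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:tradeoff}.
\end{proof}

The bound on the depth cannot be dropped from Theorem~\ref{thm:main}, as the formulas $\beta_k$ show. Nor can modal definability be replaced by first-order definability from $\leadsto$ and~$\sim$, the other sense in which \PRhcl\ is local.

\begin{example}\label{ex:fo}
Weaken clause~(iii) of Definition~\ref{dfn:pr} to the following: there are $g\leadsto g'$ such that $[g]=[h]$ and $g'$ sees the predecessor of~$y$. The resulting condition is first-order and follows from \PRhcl. It implies \PRhc, by induction on the length of~$y$.

Now take any frame with \PRhc. For each history $h$ add a new tree $g\leadsto g'$, where $[g]=[h]$ and $g'$ sees all extensions of members of~$[h]$. The enlarged frame satisfies the new condition and has the old one as a generated subframe. So the new condition has the same logic as \PRhc, which is in \coNEXP.
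\end{example}

Finally, the lower bound itself cannot be raised, since Witzel's condition attains it. The proof adapts the familiar method of nested sets of states (cf.~\cite[Section~4]{HMV}).

\begin{proposition}\label{prop:upper}
The logic of \PRhcl\ is \Tower-complete.
\end{proposition}
\begin{proof}
Hardness is Theorem~\ref{thm:main} for~\eqref{eq:star}. For the upper bound, let $\Phi_j$ be the set of subformulas of $\varphi$ in which $K$ is nested at most $j$ deep. We define sets $U_j$ with relations $R_j$, starting from $U_{-1}=R_{-1}=\emptyset$.

A \emph{$j$-label} is a pair $(t,D)$ with $t\subseteq\Phi_j$ and $D\subseteq U_{j-1}$. We require that $t$ respects $\neg$ and $\wedge$, and that it contains $K\psi\in\Phi_j$ exactly when $\psi\in t'$ for all $(t',D')\in D$. A \emph{$j$-tree} is a finite temporal tree with a $j$-label $(t_x,D_x)$ at each node $x$, such that
\begin{enumerate}[(1)]
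\item a formula $\after e\psi\in\Phi_j$ is in $t_x$ exactly when $xe$ exists and $\psi\in t_{xe}$;
\item for each $u\in D_{xe}$ there is an $R_{j-1}$-chain $u_0,\dots,u_k=u$, with $k\ge0$, such that $u_0\in D_x$ and $u_1,\dots,u_k\in D_{xe}$.
\end{enumerate}
Let $U_j$ be the set of labels occurring in $j$-trees, and let $R_j$ relate labels that occur at a parent and its child.

The conditions involve only a node and its children. So $U_j$ and $R_j$ can be computed from $U_{j-1}$ and $R_{j-1}$ by working up from the leaves, in time polynomial in the bound $2^{|\varphi|+|U_{j-1}|}$ on the number of labels. For the same reason, subtrees with equal root labels can be exchanged. Hence every $R_j$-chain in $U_j$ labels a path from the root of some $j$-tree.

Let $d$ be the nesting depth of $K$ in~$\varphi$. We claim that $\varphi$ is satisfiable under \PRhcl\ exactly when $\varphi\in t$ for some $(t,D)\in U_d$. This can be tested in time $\tow(O(|\varphi|))$.

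Given a model with \PRhcl, let the $j$-label of $x$ consist of the formulas of $\Phi_j$ true at $x$ and the set of $(j-1)$-labels of the members of $[x]$, taken to be empty for $j=0$. By induction on $j$ and Observation~\ref{obs:path}, each tree of the model becomes a $j$-tree. This gives one direction.

For the other, we show by induction on $j$ that each $j$-tree is a tree in some model with \PRhcl, where each of its nodes $x$ satisfies exactly the formulas of $\Phi_j$ that are in~$t_x$. For $j=0$ take the empty accessibility relation. For $j>0$ consider each node $x$, with branch $x_0,\dots,x_m=x$, and each $u\in D_x$. Applying~(2) backwards along the branch gives an $R_{j-1}$-chain $v_0,\dots,v_k=u$ and indices $0=i_0\le\dots\le i_m=k$ with the following property. Putting $I_0=\{0\}$ and $I_s=\{i_s\}\cup\{i\mid i_{s-1}<i<i_s\}$, we have $v_i\in D_{x_s}$ for all $i\in I_s$.

Take a $(j-1)$-tree with a path $y_0,\dots,y_k$ labeled by this chain, and add a fresh copy of its model. Let $x_s$ see $y_i$ for $i\in I_s$. For $s>0$, such an accessibility satisfies clause (i), (ii) or~(iii) according to whether $i-i_{s-1}$ is $0$, $1$ or larger. In the end, the labels of the histories seen by any node $x$ are exactly those in~$D_x$. The claim about $t_x$ follows by induction on formulas.
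\end{proof}

\section{S5 settings}
\label{sec:s5}

The models above use $K$ to move down one level at a time, which a single S5 agent cannot do. Two S5 agents can, by taking turns. In this section, frames have two accessibility relations $\sim_0$ and $\sim_1$, with operators $K_0,K_1$ and duals $L_0,L_1$. We read their indices modulo~$2$.

\begin{theorem}\label{thm:s5}
Let $\cC$ be a class of two-agent frames in which both relations have \PRhcl. Suppose that $\cC$ contains all trees in which both are equivalence relations with \PRhcl. Then $\Log(\cC)$ is \Tower-hard. In particular, this holds for two S5 agents with perfect recall.
\end{theorem}
\begin{proof}
Given $\cA$, add level $n+1$ as before and use two clock values. Let $\chi'$ consist of (A1), (A2), $\iota\to\Ini$ and, for each state $q$ of level $j\ge2$,
\begin{align*}
&q\to K_j\bigl(q\vee\{q'\mid q\rhd q'\}\bigr),
&&q\wedge c_i\to K_jc_i\quad\text{if }j\le n,\\
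&q\wedge\iota\to K_j\iota,
&&q\to L_j(\Fin\cap Q_{j-1})\quad\text{if }q\in\Dem.
\end{align*}
Let $\varphi'$ be $\st{before}\wedge\iota\wedge\after e\top\wedge\bigwedge_\sigma(\sigma\chi'\wedge[e]\sigma\chi')$, where $\sigma$ ranges over the prefixes of $K_{n+1}K_n\cdots K_2$, including the empty one. By Lemma~\ref{lem:hard}, it suffices to show that $\cA$ has a run exactly when $\varphi'$ is satisfiable in~$\cC$.

Given a run, take the forest from the proof of Lemma~\ref{lem:yes}. Each history of level $j\le n$ is seen by exactly one history, which has level $j+1$. So we can define equivalence relations as follows. For each $x$ of level $j$, the set $\{x\}\cup[x]$ is a class of~$\sim_j$, and all remaining classes are singletons. Then $\chi'$ holds everywhere and $\varphi'$ holds at~$h$.

Join the roots by a new path as in Observation~\ref{obs:tree}, but make this path a single class for both agents. A class containing an old root consists of old roots only. So the members of any class $C$ have their predecessors in $C$ or in one other class~$C'$. For $C=\{he,x_1,\dots,x_T\}$, that class is $\{h,x_0\}$. Edges within $C$ satisfy clause~(i), and edges from $C'$ to $C$ satisfy (ii) or~(iii). Hence the tree is in~$\cC$.

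Conversely, let $\varphi'$ hold at $h$ on a frame in~$\cC$. Put $H_{n+1}=\{h,he\}$, and let $H_{j-1}$ be the set of histories $\sim_j$-accessible from~$H_j$. Then $\chi'$ holds throughout $H_1,\dots,H_{n+1}$. By a $j$-track we now mean a path of level $j$ within $H_j$, from a history satisfying $\iota$ to one with a final state. The demand at $he$ and Observation~\ref{obs:path} give an $n$-track, since levels are constant along paths satisfying~(A2).

Let $x_0,\dots,x_T$ be a $j$-track with $j\le n$ and a demand at~$x_t$. Choose $y_t$ with a final state of level $j-1$ and $x_t\sim_jy_t$. Suppose that we have $x_s\sim_jy_s$ with $s>0$. Clause~(i) would give $y_s$ both clock values, and clause~(iii) would give it the same value as its predecessor. So clause~(ii) holds, and $y_s$ has a predecessor $y_{s-1}$ with $x_{s-1}\sim_jy_{s-1}$. Continuing, we obtain a $(j-1)$-track $y_0,\dots,y_t$. Its states are compatible with those of $x_0,\dots,x_t$, since they have a different level. By induction on $j$, every $j$-track with $j\le n$ thus carries a $j$-run.
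\end{proof}

\begin{remark}
This proof does not need paths to end. Let every final state be followed forever by a new idle state with no epistemic clauses, and put the added histories in singleton classes. Leaving the roots unjoined, we get the same bound for interpreted systems with infinite runs. So for two agents with asynchronous perfect recall, the non-elementary lower bound of~\cite{HV} already holds with ``next'' as the only temporal operator.
\end{remark}

\section{Conclusions}
\label{sec:concl}

In S5, passing from history consistency to its local version changes nothing. On general finite frames, it raises the complexity from at most \coNEXP\ to \Tower. We showed that this is not an accident of Witzel's formula. Any weakening of bounded depth that still makes the agent remember the excluded initial states has the same lower bound. Between \PRhcl\ and \PRhc, one therefore cannot have both a finite axiomatization and an elementary decision procedure.

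\medskip

Three questions remain open. First, Lemma~\ref{lem:detach} adds new roots, so Theorem~\ref{thm:main} needs a formula that ensures recall on forests, as \eqref{eq:star} does. Corollary~\ref{cor:tradeoff} has no such restriction, but we do not know whether a defining formula that ensures \PRhc\ only on trees can escape the bound. Second, our single-agent models are neither reflexive nor introspective, and the theorem says nothing about conditions restricted to such frames. Third, we have not determined the exact complexity of the logic of \PRhc.

\begin{thebibliography}{11}

\bibitem{BdRV}
P.~Blackburn, M.~de Rijke, and Y.~Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{GJL}
S.~G\"oller, J.~C. Jung, and M.~Lohrey.
The complexity of decomposing modal and first-order theories.
\emph{ACM Transactions on Computational Logic}, 16(1), 2015.

\bibitem{HMV}
J.~Y. Halpern, R.~van der Meyden, and M.~Y. Vardi.
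Complete axiomatizations for reasoning about knowledge and time.
\emph{SIAM Journal on Computing}, 33(3):674--703, 2004. Numbering as in arXiv:cs/0208033.

\bibitem{HV}
J.~Y. Halpern and M.~Y. Vardi.
The complexity of reasoning about knowledge and time. I. Lower bounds.
\emph{Journal of Computer and System Sciences}, 38(1):195--237, 1989.

\bibitem{KPST}
L.~B. Kuijer, D.~Purser, H.~Sinclair-Banks, and P.~Totzke.
History-constrained systems. arXiv:2602.18143, 2026.

\bibitem{Schmitz}
S.~Schmitz.
Complexity hierarchies beyond Elementary.
\emph{ACM Transactions on Computation Theory}, 8(1), 2016. arXiv:1312.5686.

\bibitem{Spaan}
E.~Spaan.
Nexttime is not necessary.
In \emph{Proceedings of TARK}, 1990.

\bibitem{Stock}
L.~J. Stockmeyer.
\emph{The Complexity of Decision Problems in Automata Theory and Logic}.
PhD thesis, MIT, 1974.

\bibitem{vdM}
R.~van der Meyden.
Axioms for knowledge and time in distributed systems with perfect recall.
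In \emph{Proceedings of LICS}, pages 448--457, 1994.

\bibitem{vEB}
P.~van Emde Boas.
The convenience of tilings.
In \emph{Complexity, Logic, and Recursion Theory}, pages 331--363. Marcel Dekker, 1997.

\bibitem{W}
A.~Witzel.
Characterizing perfect recall using next-step temporal operators in S5 and sub-S5 Epistemic Temporal Logic.
arXiv:1010.0225, 2010.

\end{thebibliography}

\end{document}
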